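\documentclass{article}
\usepackage[margin=1.17in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Higher-order Influences in High-dimensional Logistic Regression:\\ the Radius of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

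\begin{document}
\maketitle

\begin{abstract}
The influence function is the first Taylor coefficient of an estimator in the weights of its training samples. We ask whether the full series converges to the effect of deleting these samples, and compute its radius of convergence for ridge-regularized logistic regression with Gaussian design and $n\asymp d$. The series of a single sample diverges with non-vanishing probability exactly when the normalized trace of the inverse Hessian exceeds a universal constant $V_c\approx 2.47$. Below this value, the series of a group of $s$ samples passes from geometric convergence to divergence at $s=\kappa_\star n/\log n$, with $\kappa_\star$ explicit. For much larger groups, such as the folds of cross-validation, the radius tends to zero, and we give its exact asymptotics.
\end{abstract}

\section*{Introduction}

Can the effect of deleting data be recovered from derivatives at the trained model? Give the samples of a set $S$ the weight $1-t$ in the empirical risk, so that $t=0$ is the full fit and $t=1$ is the fit without $S$. The derivative of the estimator at $t=0$ is the \textit{influence function} of $S$ \citep{hampel,pregibon}. In fixed dimension it describes the deletion of one sample to leading order.

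When the dimension $d$ is comparable to the sample size $n$, it no longer does. \citet{cui} recently determined the distribution of the true leave-one-out influences in this regime, and the answer involves the proximal map of the loss, which is non-linear in the weight of the sample. The standard way to capture such a non-linearity is to keep more Taylor terms. This raises a question that, to our knowledge, has not been studied: \textit{for which samples, and for how large a group, do the higher-order influence functions add up to the true influence?}

For the square loss they always do (Remark \ref{rem:ridge}). We answer the question for logistic regression, the main example of \citet{cui}, by continuing the formula of that work to complex weights. Our \textbf{main contributions} are as follows.
\begin{itemize}[noitemsep]
\item For one sample, convergence is decided by its leave-one-out margin through an explicit formula. Divergence occurs only for misclassified samples, and only when the limit $V$ of the normalized trace of the inverse Hessian exceeds $V_c\approx2.47$.
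\item For $V<V_c$, the series of a group has a sharp threshold at size $\kappa_\star n/\log n$. Below it, the truncation error decays geometrically in the order, uniformly in $n$.
\item For groups of size $s\gg n/\log n$, the radius is asymptotic to $\pi/(\sqrt{2\log n}\,\norm{\IF_1^\perp})$, where $\IF_1^\perp$ is the part of the first-order influence orthogonal to the estimator.
\end{itemize}

\subsection*{Related works}

\paragraph{Higher-order influence functions ---} Expansions of estimators in the empirical measure go back to \citet{vonmises}. Their higher-order terms were used to approximate leave-one-out fits by \citet{debruyne}, and group deletions by \citet{basu}. The closest work in this line is that of \citet{giordano}, who bound the error of a truncation of given order for general M-estimators. These works do not determine the radius of convergence when $n\asymp d$.

\paragraph{Deletion in high dimensions ---} For $n\asymp d$, a single deletion is described by the leave-one-out analysis of \citet{elkaroui} and \citet{sur}, and is well approximated by a Newton step \citep{rad}. The first-order influence function misses a leverage factor \citep{zou}. \citet{rubinstein} give error rates for both approximations when a group is deleted. Overlaps between fits on macroscopic subsamples are computed by \citet{bellec} and \citet{clarte}. These results concern real weights, whereas a radius of convergence depends on complex weights, for which convexity is lost. We borrow the proximal change of variables from \citet{elkaroui}, and the use of leave-one-out solutions for coordinatewise bounds from that work and from \citet{ma}. Convexity is replaced by a uniform estimate on small blocks of the response matrix (Lemmas \ref{lem:blocks} and \ref{lem:thin}).

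\medskip
Section \ref{sec:main} states the results, and Section \ref{sec:cons} draws their consequences for deletion diagnostics. The proofs are in Appendix \ref{app}.

\section{High-dimensional asymptotics of the influence series}\label{sec:main}

\subsection{Setting}

The samples $(x_j,y_j)_{j\le n}$ are i.i.d., with $x_j\sim\mathcal N(0,I_d)$ and $y_j\in\{\pm1\}$. The conditional law of $y_j$ is a fixed function of $\ip{\beta,x_j}$, where $\norm\beta=1$. This covers noiseless and noisy labels. We fix $\lambda>0$, let $n/d\to\alpha\in(0,\infty)$, and write $\ell(r)=\log(1+e^{-r})$. For a deterministic set $S$ of $s\ge1$ indices and $t\le1$, let
\begin{equation}\label{eq:erm}
\hat w_S(t)=\argmin_{w\in\R^d}\ \frac1n\sum_{j=1}^n(1-t\mathbf 1_{j\in S})\,\ell(y_j\ip{x_j,w})+\frac\lambda2\norm w^2,\qquad \hat w=\hat w_S(0).
\end{equation}
This function is real-analytic by the implicit function theorem. Its Taylor series
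\[
\hat w_S(t)=\hat w+\sum_{k\ge1}t^k\,\IF_k(S)
\]
is the \textit{influence series} of $S$, and $R_S$ denotes its radius of convergence. If $R_S>1$, the $\IF_k(S)$ sum to the deletion effect $\hat w_S(1)-\hat w$. If $R_S<1$, they are unbounded in $k$.

Let $H$ be the Hessian of the full objective at $\hat w$. We write
\begin{equation}\label{eq:stats}
\norm{\hat w}^2\to q,\qquad\ip{\hat w,\beta}\to m,\qquad\tfrac1n\tr H^{-1}\to V,\qquad\tfrac1n\tr H^{-2}\to V^{(2)}
\end{equation}
for the limits in probability of the usual summary statistics; see \citet{cui} for their self-consistent equations, which we do not use. Lemma \ref{lem:stats} shows that such limits exist along subsequences, with $q>m^2$ and $V,V^{(2)}>0$. All statements hold along any sequence satisfying \eqref{eq:stats}.

The \textit{leave-one-out margin} $\omega_i=y_i\ip{x_i,\hat w_{\{i\}}(1)}$ converges in law to
\[
\omega=m\xi+\sqrt{q-m^2}\,G,
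\]
where $\xi$ has the law of $y_1\ip{\beta,x_1}$ and $G\sim\mathcal N(0,1)$ is independent of it. In particular, $\omega$ has a positive density on $\R$.

\subsection{The proximal map at complex weights}

For $h\in\R$ and $z>0$, let $\psi(h,z)=\mathrm{prox}_{z\ell}(h)-h$. This is the real root $U$ of
\begin{equation}\label{eq:scalar}
U\,(1+e^{h+U})=z,
\end{equation}
a generalized Lambert function \citep{mezo,briceno}. In this notation, the formula of \citet{cui} for the limiting law of $\mathrm{DFBETA}_i=n\norm{\hat w_{\{i\}}(1)-\hat w}^2$ reads $V^{(2)}\psi(\omega,V)^2/V^2$. Giving a sample the weight $1-t$ replaces the second argument of $\psi$ by
\[
z_t=V(1-t).
\]

To describe the singularities of $\psi$, set
\[
z(\zeta)=\frac{(\zeta-1)^2}{\zeta},\qquad N(\zeta)=\zeta+\log\zeta,
\]
with the principal logarithm. Every $z\in\C$ equals $z(\zeta)$ for some $|\zeta|\ge1$, and we define
\[
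\Lambda(z)=\pi-|\Im N(\zeta)|,\qquad\Omega=\{z:\Lambda(z)>0\}.
\]
When $\zeta$ is not unique the two choices are conjugate, so $\Lambda$ is well defined and continuous. It equals $\pi$ on $[0,\infty)$, and $\Omega\cap\R=(-4,\infty)$. Lemma \ref{lem:psi} shows that $\psi$ extends holomorphically to
\[
\mathcal T=\{(h,z)\in\C^2:|\Im h|<\Lambda(z)\}.
\]
We may therefore define, for $z_t\in\Omega$, a complex counterpart of the mean DFBETA:
\begin{equation}\label{eq:chi}
\chi(t)^2=\frac{V^{(2)}}{V^2}\,\E\big[(\Im\psi(\omega,z_t))^2\big],\qquad\chi(t)\ge0.
\end{equation}
Finally, let $V_c$ be the supremum of those $v>0$ for which the disc $\{|z-v|\le v\}$ lies in $\Omega$. Equivalently,
\[
V_c=\min\Big\{\frac{|z|^2}{2\Re z}:\ \Lambda(z)=0,\ \Re z>0\Big\}\approx2.47.
\]

\subsection{Radius of convergence}

For $\omega<0$, let $\zeta_\omega$ be the solution of $N(\zeta)=1-\omega+\ii\pi$ in the upper half-plane. It is the value $W_0(-e^{1-\omega})$ of the Lambert function \citep{corless}. Put $\rho_1(\omega)=|1-z(\zeta_\omega)/V|$.

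\begin{theorem}[One sample]\label{thm:one}
Fix an index $i$. Then $\P[\omega_i\ge0,\ R_{\{i\}}\le1]\to0$, and
\[
\big(R_{\{i\}}-\rho_1(\omega_i)\big)\mathbf 1_{\omega_i<0}\to0\quad\text{in probability}.
\]
Consequently $\P[R_{\{i\}}<1]\to\P[\omega<0,\ \rho_1(\omega)<1]$. This limit is positive if and only if $V>V_c$.
\end{theorem}

For groups, a second obstruction appears. For $\kappa\ge0$, define
\begin{equation}\label{eq:rho}
\rho(\kappa)=\sup\big\{R>0:\ z_t\in\Omega\ \text{ and }\ \sqrt{2\kappa}\,\chi(t)<\Lambda(z_t)\ \text{ for all }|t|\le R\big\}.
\end{equation}

\begin{theorem}[Groups of critical size]\label{thm:window}
Suppose that $s\log n/n\to\kappa\in[0,\infty)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\kappa>0$, then $R_S\to\rho(\kappa)$ in probability, and $\rho(\kappa)<\rho(0)$. If $\kappa=0$, then $R_S\ge\rho(0)-o_\P(1)$.
\item If $1<R<\rho(\kappa)$, there is a constant $C$ such that, with probability tending to one,
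\[
\Big\lVert\hat w_S(1)-\hat w-\sum_{l=1}^k\IF_l(S)\Big\rVert\le C\sqrt{s/n}\;R^{-k}\qquad\text{for all }k\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Large groups]\label{thm:large}
Suppose that $s\log n/n\to\infty$ and $s\le n/2$. Let $\IF_1^\perp(S)$ be the component of $\IF_1(S)$ orthogonal to $\hat w$. Then $\norm{\IF_1^\perp(S)}\asymp\sqrt{s/n}$ with probability tending to one, and
\[
R_S=(1+o_\P(1))\,\frac{\pi}{\sqrt{2\log n}\ \norm{\IF_1^\perp(S)}}.
\]
\end{theorem}

The mechanism is the following. Reweighting $S$ moves the estimator by a vector of norm of order $|t|\sqrt{s/n}$. This shifts each leave-one-out margin by an approximately Gaussian amount, which is complex when $t$ is. At $s=\kappa n/\log n$ a typical shift vanishes, but the largest of the $n$ imaginary parts is $\sqrt{2\kappa}\,\chi(t)$. The series stops converging when one sample is carried to a branch point of $\psi$, at height $\Lambda(z_t)$.

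\begin{remark}\label{rem:ridge}
For the square loss, $\hat w_S(t)$ is rational, with poles only where $H-\frac tn\sum_{j\in S}x_jx_j^\top$ is singular. Such $t$ are real and larger than $1$. Hence $R_S>1$ for every dataset and every $S$.
\end{remark}

\section{Consequences for deletion diagnostics}\label{sec:cons}

\paragraph{Subset influence ---} Set $\kappa_\star=0$ if $V\ge V_c$, and otherwise
\[
\kappa_\star=\min_{|t|\le1}\frac{\Lambda(z_t)^2}{2\chi(t)^2}\in(0,\infty).
\]

\begin{corollary}[Sharp threshold]\label{cor}
Let $s\le n/2$. If $\limsup s\log n/n<\kappa_\star$, the influence series converges to the deletion effect with probability tending to one. If $\liminf s\log n/n>\kappa_\star$, it diverges at $t=1$ with probability tending to one.
\end{corollary}

Indeed, for $V<V_c$, continuity of $\chi$ and $\Lambda$ gives $\rho(\kappa)>1$ when $\kappa<\kappa_\star$, and $\rho(\kappa)<1$ when $\kappa>\kappa_\star$. For $V\ge V_c$ and $\kappa>0$ we have $\rho(\kappa)<\rho(0)\le1$. It remains to apply Theorems \ref{thm:window} and \ref{thm:large} along subsequences on which $s\log n/n$ converges in $[0,\infty]$.

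\paragraph{Margin and convergence ---} Since $(1/\alpha-1)/\lambda\le V\le1/(\alpha\lambda)$, both sides of $V_c$ occur. Strong regularization gives $V<V_c$, and weak regularization with $\alpha<1$ gives $V>V_c$. The function $\psi(\cdot,V)$ is positive and decreasing. The samples whose series diverges therefore have a larger limiting DFBETA than every correctly classified sample. They are not the most extreme outliers, because $\rho_1(\omega)\to\infty$ as $\omega\to-\infty$. Numerically, the first failure at $V=V_c$ occurs near $\omega=-4.5$.

\paragraph{Cross-validation ---} A fold of $K$-fold cross-validation has $s=n/K$. For fixed $K$, its radius is of order $1/\sqrt{\log n}$, however strong the fixed regularization. For $V<V_c$, the series of a given fold converges when $K\ge(1+\varepsilon)\log n/\kappa_\star$, and diverges when $2\le K\le(1-\varepsilon)\log n/\kappa_\star$. A truncation of low order may still be a useful approximation in the divergent phase, but letting the order grow does not recover the refit.

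\subsection*{Conclusions}

The convergence of the influence series of high-dimensional logistic regression is governed by the same proximal map as the distribution of leave-one-out influences, evaluated at complex arguments. For groups, it is decided by the few samples whose margins move the most, which produces a sharp threshold at size $n/\log n$.

\paragraph{Perspectives ---} For groups with $1<s\ll n/\log n$ we prove only the lower bound $\rho(0)$ on the radius. This settles convergence when $V<V_c$, but not when $V\ge V_c$. We also leave open groups chosen from the data, and the best truncation order in the divergent phase.

\begin{thebibliography}{99}\small
\bibitem[Basu et al.(2020)]{basu} S.~Basu, X.~You and S.~Feizi. On second-order group influence functions for black-box predictions. \textit{ICML}, 2020.
\bibitem[Bellec and Koriyama(2024)]{bellec} P.~C. Bellec and T.~Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070, 2024.
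\bibitem[Brice\~no-Arias et al.(2019)]{briceno} L.~M. Brice\~no-Arias, G.~Chierchia, E.~Chouzenoux and J.-C. Pesquet. A random block-coordinate Douglas--Rachford splitting method with low computational complexity for binary logistic regression. \textit{Comput. Optim. Appl.}, 72, 2019.
\bibitem[Clart\'e et al.(2024)]{clarte} L.~Clart\'e, A.~Vandenbroucque, G.~Dalle, B.~Loureiro, F.~Krzakala and L.~Zdeborov\'a. Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622, 2024.
\bibitem[Corless et al.(1996)]{corless} R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey and D.~E. Knuth. On the Lambert $W$ function. \textit{Adv. Comput. Math.}, 5, 1996.
\bibitem[Cui(2026)]{cui} H.~Cui. Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250, 2026.
\bibitem[Debruyne et al.(2008)]{debruyne} M.~Debruyne, M.~Hubert and J.~A.~K. Suykens. Model selection in kernel based regression using the influence function. \textit{J. Mach. Learn. Res.}, 9, 2008.
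\bibitem[El Karoui(2018)]{elkaroui} N.~El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \textit{Probab. Theory Related Fields}, 170, 2018.
\bibitem[Giordano et al.(2019)]{giordano} R.~Giordano, M.~I. Jordan and T.~Broderick. A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116, 2019.
\bibitem[Hampel(1974)]{hampel} F.~R. Hampel. The influence curve and its role in robust estimation. \textit{J. Amer. Statist. Assoc.}, 69, 1974.
\bibitem[Ma et al.(2020)]{ma} C.~Ma, K.~Wang, Y.~Chi and Y.~Chen. Implicit regularization in nonconvex statistical estimation. \textit{Found. Comput. Math.}, 20, 2020.
\bibitem[Mez\H{o} and Baricz(2017)]{mezo} I.~Mez\H{o} and \'A.~Baricz. On the generalization of the Lambert $W$ function. \textit{Trans. Amer. Math. Soc.}, 369, 2017.
\bibitem[Pregibon(1981)]{pregibon} D.~Pregibon. Logistic regression diagnostics. \textit{Ann. Statist.}, 9, 1981.
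\bibitem[Rahnama Rad and Maleki(2020)]{rad} K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \textit{J. R. Stat. Soc. B}, 82, 2020.
\bibitem[Rubinstein and Hopkins(2025)]{rubinstein} I.~Rubinstein and S.~B. Hopkins. On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572, 2025.
\bibitem[Sur and Cand\`es(2019)]{sur} P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \textit{Proc. Natl. Acad. Sci.}, 116, 2019.
\bibitem[von Mises(1947)]{vonmises} R.~von Mises. On the asymptotic distribution of differentiable statistical functions. \textit{Ann. Math. Statist.}, 18, 1947.
\bibitem[Zou et al.(2025)]{zou} H.~Zou, A.~Auddy, Y.~Kwon, K.~Rahnama Rad and A.~Maleki. Newfluence: boosting model interpretability and understanding in high dimensions. arXiv:2507.11895, 2025.
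\end{thebibliography}

\appendix
\section{Proof of Theorems \ref{thm:one}, \ref{thm:window} and \ref{thm:large}}\label{app}

\subsection{Notations}

Let $A$ be the matrix with rows $a_j=y_jx_j$. Put $u_j=(1+e^{\ip{a_j,\hat w}})^{-1}$ and $D=\mathrm{diag}(\ell''(\ip{a_j,\hat w}))$. A subscript $B$ restricts to the indices in $B$. Then
\[
H=\lambda I+A^\top DA/n,\qquad v:=\IF_1(S)=-H^{-1}A_S^\top u_S/n.
\]
A superscript $B$, as in $\hat w^B,D^B,H^B$, refers to the fit with the samples of $B$ deleted and the factor $1/n$ kept. The bracket $\ip{\cdot,\cdot}$ is bilinear on complex vectors.

Estimates hold on events of probability tending to one, on which $o(1)$ denotes a deterministic null sequence. The constants $c,C$ do not depend on $n$. We always work on the event $\norm A\le C\sqrt n$, where strong convexity gives
\begin{equation}\label{eq:stab}
\norm{\hat w}\le C,\qquad\norm{\hat w-\hat w^B}\le\norm{A_B^\top u_B}/(n\lambda)\le C\sqrt{|B|/n}\quad\text{for all }B.
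\end{equation}

We use two properties of a sample $a=yx$. Since $a=\pm x$, every $p\in\C^d$ independent of the sample satisfies
\begin{equation}\label{eq:tail}
\P\big[|\ip{a,p}|>\tau\norm p\big]\le4e^{-\tau^2/2}.
\end{equation}
Moreover, the projection of $a$ on $\beta^\perp$ is standard Gaussian and independent of $\ip{a,\beta}$. So for a real vector $\mu\perp\beta$ and a Borel set $\mathcal C$,
\begin{equation}\label{eq:shift}
\P[a\in\mu+\mathcal C]=\E\big[\mathbf 1_{\mathcal C}(a)\,e^{-\ip{a,\mu}-\norm\mu^2/2}\big].
\end{equation}

\subsection{The scalar equation}

The derivative in $U$ of the left side of \eqref{eq:scalar} is $\Delta=1+e^{h+U}(1+U)$. A root is multiple exactly when $\zeta=1+U$ equals $-e^{-h-U}$. In that case
\begin{equation}\label{eq:crit}
z=z(\zeta),\qquad e^{-h}=-\zeta e^{\zeta-1}.
\end{equation}
Thus $h\equiv c(\zeta)$ modulo $2\pi\ii$, where $c(\zeta):=1-N(\zeta)+\ii\pi$.

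\begin{lemma}[Confinement]\label{lem:confine}
For each $C_1\ge V$ there is $L(C_1)$ with the following property. Let $(h,z,U)$ follow a continuous path of solutions of \eqref{eq:scalar}, starting at $(h_0,V,\psi(h_0,V))$ with $h_0\in\R$. If $|h-h_0|\le C_1$ and $|z|\le C_1$ along the path, then $|U|\le L(C_1)$ along the path.
\end{lemma}

\begin{proof}
Draw a rectangle around $h_0$ whose sides are at distance between $4C_1$ and $4C_1+7$ from $h_0$. Choose the horizontal sides at heights in $2\pi\mathbb Z$, and the vertical sides outside $\{|\Re r|<1\}$. On its boundary, $|1+e^r|\ge1/2$. If $r=h+U$ were on the boundary, \eqref{eq:scalar} would give $|U|\le2C_1$, and so $|r-h_0|\le3C_1$, which is impossible. Since $r$ starts inside the rectangle, it stays inside.
\end{proof}

\begin{lemma}[Domain and branch points of $\psi$]\label{lem:psi}\
\begin{enumerate}[label=(\roman*),noitemsep]
\item Over $\mathcal T$ all roots of \eqref{eq:scalar} are simple, and $\psi$ extends holomorphically to $\mathcal T$.
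\item Let $|\zeta|>1$, $0\le\arg\zeta<\pi$ and $\Im N(\zeta)\le\pi$. As $(h,z)\to(c(\zeta),z(\zeta))$ within $\mathcal T$, $\psi(h,z)$ tends to the multiple root $\zeta-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z=z(\zeta)\in\Omega$, with $|\zeta|\ge1$ and $\theta=\arg\zeta$. The solutions of $z(\cdot)=z$ are $\zeta^{\pm1}$, and
\[
|\Im N(\zeta^{\pm1})|=|\theta|+|\zeta|^{\pm1}|\sin\theta|\le\pi-\Lambda(z).
\]
By \eqref{eq:crit}, a multiple root forces $|\Im h|\ge\Lambda(z)$. Together with Lemma \ref{lem:confine}, this shows that $\psi$ continues along every path in $\mathcal T$. Shrinking $\Im h$ to $0$, and then $|\zeta|$ to $1$, retracts $\mathcal T$ onto $\R\times(-4,0]$. Hence $\mathcal T$ is simply connected and the continuation is single-valued.

(ii) The root $\zeta-1$ is exactly double, since $\partial_U\Delta=-(\zeta+1)/\zeta\ne0$ there. So for $(h,z)$ near $(c(\zeta),z(\zeta))$, a small disc around $\zeta-1$ contains exactly two roots, and none lies on its boundary. In the local coordinates $(h,N)$, the domain $\mathcal T$ is the convex set $|\Im h|+|\Im N|<\pi$. Its intersection with a small convex neighborhood is connected, so on it $\psi$ is either always or never in the disc.

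In the first case the conclusion holds at $\zeta$ and at all nearby points of the region in (ii). In the second it fails at all of them. The region is connected, being given by $|\zeta|>1$ and $|\zeta|\sin\theta\le\pi-\theta$ for $0\le\theta<\pi$. It therefore suffices to treat real $\zeta>1$.

Then $z>0$, and \eqref{eq:scalar} reads $h=\Phi(r):=r-z/(1+e^r)$ with $r=h+U$. We have
\[
\Im\Phi(x+\ii y)=y+\frac{z\sin y}{2(\cosh x+\cos y)}.
\]
The point $\ii\pi-\log\zeta$ is a non-degenerate critical point of $\Phi$ on the line $y=\pi$, along which $\Im\Phi=\pi$. Hence there are points $r$ arbitrarily close to it with $0<\Im r<\pi$ and $0<\Im\Phi(r)<\pi$. Continue such a root while $h$ moves vertically to the real axis. It cannot meet the lines $y=\pm\pi$, and it stays bounded because $|r-h|\le2z$ when $|\Re r|\ge1$. It ends with $\Im\Phi=0$, which forces $y=0$. So this root is $h+\psi(h,z)$, and the first case holds.
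\end{proof}

\begin{lemma}[A fixed margin]\label{lem:fixed}
The Taylor series of $t\mapsto\psi(\omega,z_t)$ at $0$ has radius $\rho_1(\omega)$ if $\omega<0$, and radius larger than $1$ if $\omega\ge0$. Moreover, every $z$ with $\Lambda(z)=0$ and $\Re z>0$ equals $z(\zeta_\omega)$ or its conjugate, for some $\omega<0$.
\end{lemma}

\begin{proof}
By \eqref{eq:crit} and Lemma \ref{lem:confine}, $\psi(\omega,\cdot)$ extends to every disc centered at $V$ that avoids the closed discrete set $\{z(\zeta):\zeta e^\zeta=-e^{1-\omega}\}$.

Suppose that a point of this set has $\Re z(\zeta)\ge0$, that is, $(1+|\zeta|^{-2})\Re\zeta\ge2$. Then $|\arg\zeta|<\pi/2$. Since $\arg\zeta+\Im\zeta$ is an odd multiple of $\pi$, we get $|\zeta|>\pi/2$, and so $\Re\zeta>1$. Thus $e^{1-\omega}=|\zeta|e^{\Re\zeta}>e$, and $\omega<0$. This proves the claim for $\omega\ge0$. It also proves the last claim, because $\Lambda(z(\zeta))=0$ makes $\zeta e^\zeta$ negative.

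Let now $\omega<0$. The solutions $\zeta$ are non-real and come in conjugate pairs. Those in the upper half-plane lie at $y=\pi,3\pi,\dots$ on the curve
\[
N(\zeta(y))=1-\omega+\ii y,\qquad y\ge0.
\]
Here we use that $N$ is injective on the upper half-plane, where $\Im N'<0$. The curve starts at a real point $\zeta(0)>1$, and satisfies $|\zeta|>1$ and $d\zeta/dy=\ii\zeta/(\zeta+1)$. Along it, for $y>0$,
\[
\frac{d}{dy}\Re z=\Im\frac1\zeta<0,\qquad\frac{d}{dy}\log|z|=\frac{\Im\zeta}{|\zeta-1|^2}>0.
\]
So $|z-V|$ increases with $y$, and the radius is at least $\rho_1(\omega)$.

The real segment from $V$ to $z(\zeta(0))$, followed by the arc $0\le y<\pi$, lies both in $\Omega$ and in the disc $|z-V|<V\rho_1(\omega)$. By Lemma \ref{lem:psi}(ii), $\psi(\omega,\cdot)$ tends along this path to a multiple root. Since $\Delta\,\partial_z\psi=1$, it cannot be holomorphic at the endpoint.
\end{proof}

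\subsection{Leave-out approximation results}

Write $z_j(t)=z_t$ for $j\in S$, and $z_j(t)=V$ otherwise. For a vector $w$, introduce the \textit{forces} and the \textit{fields}
\begin{equation}\label{eq:forces}
U_j=\frac{z_j(t)}{1+e^{\ip{a_j,w}}},\qquad h_j=\ip{a_j,w}-U_j.
\end{equation}
The stationarity condition of \eqref{eq:erm} becomes
\begin{equation}\label{eq:system}
w=\frac{A^\top U}{n\lambda V},\qquad h=MU,\qquad U_j(1+e^{h_j+U_j})=z_j(t),\qquad\text{where }M=\frac{AA^\top}{n\lambda V}-I.
\end{equation}
Let $(h^0,U^0)$ be the real solution at $t=0$, and $E_0=\mathrm{diag}(\partial_h\psi(h_j^0,V))=-VD(I+VD)^{-1}$. With $K=AH^{-1}A^\top/n$, the Woodbury formula gives
\begin{gather}
(I-ME_0)^{-1}=(I+VD)(I-KD),\notag\\
T_0:=(I-ME_0)^{-1}M=(I+VD)\big[K(I+VD)/V-I\big],\label{eq:T0}\\
A^\top(I+E_0T_0)=\lambda H^{-1}A^\top(I+VD).\label{eq:push}
\end{gather}
The matrices $M$, $(I-ME_0)^{-1}$ and $T_0$ have bounded norm. The next lemma shows that all small principal blocks of the response matrix $T_0$ are negligible.

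\begin{lemma}[Small blocks]\label{lem:blocks}
Let $\eta_n\to0$. Uniformly over $|B|\le\eta_nn$,
\[
\norm{(T_0)_{BB}}=o(1),\qquad\norm{H^{-1}A_B^\top(I+VD_B)-(H^B)^{-1}A_B^\top}=o(\sqrt n).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stab}, $\sum_{j\notin B}(D_j-D_j^B)^2\le C\eta_nn$. So the set $B'$ of $j\notin B$ with $|D_j-D_j^B|>\eta_n^{1/4}$ has at most $C\sqrt{\eta_n}\,n$ elements. Define $D_j^\pm=0$ on $B$, $D_j^-=0$ and $D_j^+=1$ on $B'$, and $D_j^\pm=(D_j^B\pm\eta_n^{1/4})_+$ elsewhere. Set $H^\pm=\lambda I+A^\top D^\pm A/n$.

Both $H^B$ and $\bar H:=H-A_B^\top D_BA_B/n$ lie between $H^-$ and $H^+$ in the semidefinite order. Also $\sum_j|D_j^\pm-D_j|=o(n)$, so $\frac1n\tr(H^\pm)^{-1}=V+o(1)$.

For a \textit{fixed} pair $(B,B')$, the matrices $H^\pm\succeq\lambda I$ are independent of the samples in $B$. The rows of $A_B$ are standard Gaussian up to signs, which do not affect the norm below. Bernstein's inequality and a net of the unit sphere give, for small $\varepsilon$,
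\[
\P\Big[\big\lVert\tfrac1nA_B(H^\pm)^{-1}A_B^\top-\tfrac1n\tr(H^\pm)^{-1}\,I\big\rVert>\varepsilon\Big]\le2\cdot9^{|B|}e^{-c\varepsilon^2n}.
\]
There are $e^{o(n)}$ pairs, so $\frac1nA_B(H^\pm)^{-1}A_B^\top=VI+o(1)$ uniformly. By monotonicity of the inverse,
\[
\Gamma:=\tfrac1nA_B\bar H^{-1}A_B^\top=VI+o(1).
\]

Let $Q$ be $\bar H^{-1}-(H^+)^{-1}$ or $(H^B)^{-1}-(H^+)^{-1}$. Then $0\preceq Q\preceq(H^-)^{-1}-(H^+)^{-1}$, so
\[
\norm{QA_B^\top}^2\le\norm Q\,\norm{A_BQA_B^\top}=o(n).
\]
Hence $\bar H^{-1}A_B^\top=(H^B)^{-1}A_B^\top+o(\sqrt n)$. The identity $H^{-1}A_B^\top(I+D_B\Gamma)=\bar H^{-1}A_B^\top$ now gives the second claim. Multiplying the identity by $A_B/n$ gives $K_{BB}(I+VD_B)=VI+o(1)$, and the first claim follows from \eqref{eq:T0}.
\end{proof}

Call a complex diagonal matrix $F$ \textit{thin} if $\norm F\le C$ and $\norm F_{\rm F}^2\le\eta_nn$, for a given constant $C$ and a given sequence $\eta_n\to0$.

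\begin{lemma}[Thin perturbations]\label{lem:thin}
Uniformly over thin $F,F',F''$, the matrix $I-M(E_0+F)$ has a bounded inverse, and $T_F:=(I-M(E_0+F))^{-1}M$ satisfies
\[
T_F=T_0+T_0FT_0+o(1),\qquad\norm{F'T_FF''}=o(1).
\]
\end{lemma}

\begin{proof}
A thin matrix is the sum of a matrix of norm at most $\eta_n^{1/4}$ and a bounded matrix supported on at most $\sqrt{\eta_n}\,n$ indices. Lemma \ref{lem:blocks} thus gives $\norm{F'T_0F''}=o(1)$. In particular $(T_0F)^2=o(1)$, so $(I-T_0F)^{-1}=I+T_0F+o(1)$. All claims follow from the factorization $I-M(E_0+F)=(I-ME_0)(I-T_0F)$.
\end{proof}

\subsection{The stationarity equations at complex weights}

Fix a closed disc $\mathcal Z\subset\Omega$ centered at $V$, and $0<\gamma<\min_{\mathcal Z}\Lambda/4$. Let $R_n$ be deterministic radii with
\begin{equation}\label{eq:Rn}
sR_n^2=O(n/\log n),
\end{equation}
such that $z_t$ stays in a fixed compact subset of the interior of $\mathcal Z$ for $|t|\le R_n$.

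For bounded $z$ and large $|\Re h|$, the map $U\mapsto z/(1+e^{h+U})$ is a contraction of a fixed disc. Its fixed point is holomorphic in $(h,z)$ and agrees with $\psi$ for real $h$ and $z>0$. Hence, for $L_0$ large, $\psi$ is holomorphic and bounded on a uniform neighborhood of
\[
\mathcal K=\{(h,z):\ z\in\mathcal Z,\ \text{and }|\Im h|\le\Lambda(z)-\gamma\text{ or }|\Re h|\ge L_0\},
\]
and is a simple root there. In particular it is Lipschitz on $\mathcal K$. Let $\tilde\psi$ be a bounded Lipschitz extension of $\psi|_{\mathcal K}$ to $\C^2$.

For $|t|\le R_n$, $|B|=O(n/\log n)$ and $f\in\C^B$ with $\norm f_\infty=O(1)$, the \textit{system} $(t,B,f)$ is
\[
h=MU,\qquad U_j=f_j\ \ (j\in B),\qquad U_j=\tilde\psi(h_j,z_j(t))\ \ (j\notin B),\qquad w=A^\top U/(n\lambda V).
\]
Prescribing the forces on $B$ serves two purposes: the value $0$ deletes a sample, and arbitrary values accommodate samples near a branch point. When $S\subset B$ the system does not involve $t$, and we allow any $t$.

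\begin{lemma}[Existence and stability]\label{lem:solve}
Each system has a unique solution in the ball $\mathcal B=\{\norm{h-h^0}\le\sqrt n(\log n)^{-1/4}\}$, and it satisfies $\norm{h-h^0}\le C\sqrt{n/\log n}$. The system $(0,B,0)$ has $w=\hat w^B$. For two systems $(t,B,f)$ and $(t',B',f')$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\norm{h-h'}+\sqrt n\norm{w-w'}\le C\big(\sqrt s\,|t-t'|+\norm{(U-U')_{B\cup B'}}\big)$.
\item If $t=t'$ and $|B''|=O(n/\log n)$, then $\norm{(h-h')_{B''}}\le o(1)\norm{(U-U')_{B\cup B'}}$.
\end{enumerate}
Finally, if $f$ vanishes on $B_0\subset B$, then $h_j=\ip{a_j,w}$ for $j\in B_0$, and $w$ coincides with a function of the samples outside $B_0$.
\end{lemma}

\begin{proof}
For $h,h'\in\mathcal B$ and $j\notin B$, let $E_j$ be the difference quotient of $\tilde\psi(\cdot,z_j(t))$ between $h_j$ and $h_j'$, with $E_j=E_{0,j}$ if they coincide. Set $E_j=0$ on $B$. Since $\tilde\psi$ is Lipschitz, and holomorphic on a uniform neighborhood of $\R\times\{V\}$,
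\[
|E_j-E_{0,j}|\le C\min\big(1,\ |h_j-h_j^0|+|h_j'-h_j^0|+|z_j(t)-V|\big)\qquad(j\notin B).
\]
By \eqref{eq:Rn}, $F=E-E_0$ is thin. Lemma \ref{lem:thin} then shows that the continuous map $\mathcal F(h)=h-MU(h)$ satisfies $\norm{\mathcal F(h)-\mathcal F(h')}\ge c\norm{h-h'}$ on $\mathcal B$. By invariance of domain, its image contains the open ball of radius $c\sqrt n(\log n)^{-1/4}$ around $\mathcal F(h^0)$. Since
\[
\norm{\mathcal F(h^0)}\le C\sqrt{s|t|^2+|B|}\le C\sqrt{n/\log n},
\]
existence, uniqueness and the bound follow. By \eqref{eq:stab}, the fit $\hat w^B$ yields a solution of $(0,B,0)$ in $\mathcal B$.

For two systems, set $E_j=0$ on $B\cup B'$ and write $U-U'=E(h-h')+p$. Then $h-h'=T_Fp$. The vector $p$ equals $U-U'$ on $B\cup B'$, and $|p_j|\le C|t-t'|\mathbf 1_{j\in S}$ elsewhere. So (i) and (ii) follow from Lemma \ref{lem:thin}.

If $f$ vanishes on $B_0$, the equations for the coordinates outside $B_0$ involve only the samples outside $B_0$. Consider their solutions within distance $\sqrt n(\log n)^{-1/3}$ of the fields of $\hat w^{B_0}$. Each extends, by $h=MU$, to a solution in $\mathcal B$. So there is exactly one, and this characterizes $w$ without using the samples in $B_0$.
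\end{proof}

When applying \eqref{eq:tail} we use this last characterization as the definition of $w$, and set $w=0$ if it does not single out a solution.

Partition the indices into blocks $J$ of size between $n/\log^2n$ and $2n/\log^2n$. If $s\ge cn/\log n$, choose one block inside $S$. Let $w^J(t)$ solve $(t,J,0)$, and put $\delta^J(t)=w^J(t)-\hat w^J$. Lemma \ref{lem:solve}(i) gives $\norm{\delta^J(t)}\le C/\sqrt{\log n}$.

Fix a grid of $O(\log^2n)$ points in $\{|t|\le R_n\}$, containing $0$, with mesh $R_n/\log n$. Let $t^\circ$ be a grid point nearest to $t$, and define
\[
k_j(t)=\ip{a_j,w^J(t^\circ)}\qquad(j\in J).
\]

\begin{proposition}[Uniform description of the fields]\label{prop:cavity}
Fix $L$. Uniformly over $|t|\le R_n$, $|B|\le n^{1/4}$ and $\norm f_\infty\le L$, the solution of $(t,B,f)$ satisfies
\[
\max_j|h_j-k_j(t)|=o(1),\qquad\norm{h-h^0}_\infty\le C_1,
\]
where $C_1$ does not depend on $L$.
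\end{proposition}

\begin{proof}
By Lemma \ref{lem:solve}(i) we may round $t$ and $f$ to precision $n^{-2}$. This leaves polynomially many values of $t$, and $\exp(O(n^{1/4}\log n))$ systems.

Fix $j\in J$. Let $w'$ solve the system obtained from $(t,B,f)$ by prescribing $U_j=0$, and let $w''$ solve $(t,\{j\},0)$. Lemma \ref{lem:solve} gives
\[
h_j=\ip{a_j,w'}+o(1),\qquad\norm{w'-w''}\le Cn^{-3/8},\qquad\norm{w''-w^J(t^\circ)}\le C/\log n.
\]
The vectors $w'$, $w''$ and $w^J(t^\circ)$ are independent of sample $j$. Apply \eqref{eq:tail} to $w'-w''$ with $\tau=n^{1/8}\log n$, and take a union bound over $j$ and the systems. Apply it to $w''-w^J(t^\circ)$ with $\tau=C\sqrt{\log n}$, and take a union bound over $j$ and $t$. Both inner products are $o(1)$, which proves the first claim.

In particular $h_j^0=k_j(0)+o(1)$. A last application of \eqref{eq:tail} gives $|\ip{a_j,\delta^J(t^\circ)}|\le C$ for all $j$ and $t$, which proves the second claim.
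\end{proof}

Call $j$ \textit{exceptional} for a radius $R\le R_n$ if, for some $|t|\le R$,
\begin{equation}\label{eq:exc}
|\Re k_j(t)|\le L_0+1\quad\text{and}\quad|\Im k_j(t)|\ge\Lambda(z_{t^\circ})-2\gamma.
\end{equation}
Note that $\Lambda(z_j(t))\ge\Lambda(z_t)$. So if $j$ is not exceptional, the solutions in Proposition \ref{prop:cavity} have $(h_j,z_j(t))$ in the interior of $\mathcal K$ for $|t|\le R$. The next lemma therefore applies, with $B$ the exceptional set, whenever this set has at most $n^{1/4}$ elements.

\begin{lemma}[Return to the estimator]\label{lem:return}
Let $C_1\ge V(1+R)$ and $L=L(C_1)+1$. Suppose that for all $|t|\le R$ and $\norm f_\infty\le L$, the solution of $(t,B,f)$ satisfies $\norm{h-h^0}_\infty\le C_1$, and $(h_j,z_j(t))$ is interior to $\mathcal K$ for all $j\notin B$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $B=\emptyset$, then $R_S\ge R$, and $\hat w_S(t)$ is given by the system $(t,\emptyset)$.
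\item If $R_S>R$, the forces \eqref{eq:forces} of $\hat w_S(t)$ are holomorphic and bounded by $L$ on $|t|<R$, and its fields are the solution of $(t,B,U_B(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Near the solution, $\tilde\psi=\psi$ is holomorphic, and the Jacobian is invertible by Lemma \ref{lem:thin}. By the implicit function theorem and uniqueness, the solution is holomorphic in $t$. It satisfies \eqref{eq:system}, so it agrees with $\hat w_S$ near $0$.

(ii) The forces and fields of $\hat w_S(t)$ are meromorphic and satisfy \eqref{eq:system}. Move $t$ along a ray from $0$. Consider the maximal initial segment on which $\norm U_\infty\le L$ and $(h,U)$ is the solution of $(t,B,U_B(t))$. On it, Lemma \ref{lem:confine} gives $\norm U_\infty\le L-1$. So an endpoint with $|t|<R$ is not a pole, and belongs to the segment.

At such an endpoint $h$ is interior to $\mathcal B$. For $j\notin B$, the point $(h_j,z_j)$ is interior to $\mathcal K$, and $U_j=\psi(h_j,z_j)$ is a simple root. These properties persist for nearby $t$, so by uniqueness the segment extends further. Hence it is the whole ray.
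\end{proof}

It remains to compute $\delta^J$. Let $g_j(t)=\psi(h_j^0,z_j(t))-\psi(h_j^0,V)$, which vanishes outside $S$. Differentiating \eqref{eq:scalar} in $z$ gives
\begin{equation}\label{eq:g}
(1+VD_j)\,g_j(t)/V=\big(-tu_j+O(|t|^2)\big)\mathbf 1_{j\in S}.
\end{equation}

\begin{lemma}[Linearization]\label{lem:lin}
Suppose that $s=o(n)$ or $s\asymp n$. Uniformly in $J$ and $|t|\le R_n$,
\[
\delta^J(t)=\frac{H^{-1}A^\top(I+VD)\,g(t)}{nV}+o\Big(\frac1{\sqrt{\log n}}\Big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:solve}(i), replacing $J$ by $\emptyset$ costs $O(1/\log n)$. For the system $(t,\emptyset)$ we have $U-U^0=g+(E_0+F)(h-h^0)$ with $F$ thin. Thus
\[
h-h^0=T_Fg,\qquad U-U^0=(I+E_0T_0)(g+FT_Fg).
\]
By \eqref{eq:push}, \eqref{eq:Rn} and Lemma \ref{lem:thin}, it suffices to show that $\norm{FT_0g}=o(|t|\sqrt s)$. If $s=o(n)$, this holds because the coordinate projection on $S$ is thin.

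If $s\asymp n$, then $R_n\to0$. By \eqref{eq:T0} and \eqref{eq:g},
\[
T_0g=(I+VD)(tAv-g)+O(|t|^2\sqrt n).
\]
Split $F$ as in Lemma \ref{lem:thin}. Since $\norm g_\infty\le C|t|$, we only need $\norm{A_Bv}=o(\sqrt n)$, uniformly over $|B|\le\eta_nn$ for any given $\eta_n\to0$.

By \eqref{eq:stab}, $Hv=-A_S^\top u_S/n$ is within $o(1)$ of the bounded vector $p^B=-\frac1n\sum_{j\in S\setminus B}u_j^Ba_j$. Lemma \ref{lem:blocks} gives
\[
(I+VD_B)A_Bv=A_B(H^B)^{-1}p^B+o(\sqrt n).
\]
The vector $(H^B)^{-1}p^B$ is independent of the samples in $B$. So the first term on the right has norm larger than $\varepsilon\sqrt n\norm{p^B}$ with probability at most $e^{-c\varepsilon^2n}$, for large $n$. A union bound over the $e^{o(n)}$ sets concludes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

Take $B=S=\{i\}$. By Lemma \ref{lem:solve}(ii), the solution of $(t,\{i\},f)$ satisfies $\norm{h-h^0}_\infty=o(1)$, uniformly for bounded $f$. All coordinates $j\ne i$ therefore stay in the interior of $\mathcal K$, and $h(f)$ and $w(f)$ are holomorphic in $f$. Since $h_i(0)=\omega_i$, we have $h_i(f)=\omega_i+o(1)$. The only remaining equation of \eqref{eq:system} is
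\[
Z_n(f):=f\,(1+e^{h_i(f)+f})=z_t.
\]

The margin $\omega_i$ has an atomless limit law. It thus suffices to consider a sequence of datasets satisfying the above estimates, along which $\omega_i$ tends to a number $\omega\ne0$. Then $Z_n(f)\to Z(f)=f(1+e^{\omega+f})$ locally uniformly. Let $\varrho$ be the radius given by Lemma \ref{lem:fixed}, and let $\varphi$ be the extension of $\psi(\omega,\cdot)$ to $|z-V|<V\varrho$.

On smaller discs, $Z_n\circ\varphi$ tends uniformly to the identity. By Rouch\'e's theorem, it has a holomorphic inverse on $|z-V|<VR$, for each $R<\varrho$ and large $n$. Then $f(t)=\varphi((Z_n\circ\varphi)^{-1}(z_t))$ solves $Z_n(f)=z_t$. Moreover $f(0)=U_i^0$, because both are roots of $Z_n=V$ tending to the simple root $\psi(\omega,V)$ of $Z=V$. So $w(f(t))$ continues $\hat w_S$, and $\liminf R_S\ge\varrho$.

Conversely, suppose that $R_S>R>\varrho$ along a subsequence. By Lemma \ref{lem:return}(ii), the functions $U_i(t)$ are holomorphic and uniformly bounded on $|t|<R$. By Montel's theorem they have a limit point. It solves $Z(U(t))=z_t$ with $U(0)=\psi(\omega,V)$, contradicting the definition of $\varrho$. Hence $R_S\to\varrho$.

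The function $\rho_1^2$ is real-analytic and non-constant, so it equals $1$ only on a null set. This gives the limit of $\P[R_{\{i\}}<1]$. Since the limiting margin has a positive density, the limit is positive exactly when some $z(\zeta_\omega)$ lies in the open disc $|z-V|<V$. By the last claim of Lemma \ref{lem:fixed}, this means $V>V_c$.\qed

\subsection{Proof of Theorem \ref{thm:window}}

Take $R_n=R$ for a fixed $R<\rho(0)$.

\paragraph{Covariance of the displacement ---} Let $\kappa>0$. Lemmas \ref{lem:blocks} and \ref{lem:lin} give
\[
\delta^J(t)=\frac{(H^S)^{-1}A_S^\top g_S(t)}{nV}+o\Big(\frac1{\sqrt{\log n}}\Big).
\]
The samples in $S$ are independent of $(H^S,\hat w^S)$, and $s=o(n)$. As in Lemma \ref{lem:blocks}, it follows that
\[
\tfrac1nA_S(H^S)^{-2}A_S^\top=V^{(2)}I+o(1),\qquad\norm{A_S(H^S)^{-1}p}=o(\sqrt n)\quad\text{for }p\in\{\beta,\hat w^S\}.
\]
Lemma \ref{lem:solve}(ii) gives $\norm{h_S^0-A_S\hat w^S}=o(\sqrt s)$. The entries of $A_S\hat w^S$ are conditionally i.i.d., so the empirical law of $h_S^0$ converges to the law of $\omega$. Write $g(t,\omega)=\psi(\omega,z_t)-\psi(\omega,V)$, a bounded Lipschitz function. Uniformly in $t$, $t'$ and $J$, we obtain
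\begin{equation}\label{eq:cov}
\begin{gathered}
\log n\,\ip{\delta^J(t),\Im\delta^J(t')}\to\kappa\frac{V^{(2)}}{V^2}\E\big[g(t,\omega)\Im g(t',\omega)\big],\\
|\ip{\delta^J(t),\beta}|+|\ip{\delta^J(t),\hat w^J}|=o(1/\sqrt{\log n}).
\end{gathered}
\end{equation}
In particular $\log n\,\norm{\Im\delta^J(t)}^2\to\kappa\chi(t)^2$. This also holds for $\kappa=0$, since $\norm{\delta^J(t)}\le C\sqrt{s/n}$.

\paragraph{Lower bound ---} Let $R<\rho(\kappa)$. For small $\gamma$ and $\varepsilon$, we have $\sqrt{2\kappa}\,\chi(t)\le(1-\varepsilon)(\Lambda(z_t)-2\gamma)$ on $|t|\le R$. Apply \eqref{eq:tail} to $\Im\delta^J(t^\circ)$ with $\tau=\sqrt{2\log n}/(1-\varepsilon/2)$. A union bound over the indices and the grid shows that no index is exceptional. Lemma \ref{lem:return}(i) gives $R_S\ge R$.

By Lemma \ref{lem:solve}(i), $\norm{\hat w_S(t)-\hat w}\le C\sqrt{s/n}$ on this disc. Cauchy's estimates then prove part (ii) of the theorem.

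\paragraph{A critical weight ---} Let $\kappa>0$ from now on. A point of $\partial\Omega$ nearest to $V$ is not real, because $z(\ii\pi/2)\in\partial\Omega$ is closer to $V$ than $-4$ is. Let $z_t$ approach such a point radially, so that $\Lambda(z_t)\to0$. For margins $\omega\in[0,1]$, Lemma \ref{lem:confine} and \eqref{eq:scalar} give $|\Im z_t|\le C|\Im\psi(\omega,z_t)|$. Thus $\chi(t)$ stays away from zero, and $\rho(\kappa)<\rho(0)$.

There is therefore $t_*$ with
\[
|t_*|=\rho(\kappa),\qquad\sqrt{2\kappa}\,\chi(t_*)=\Lambda(z_{t_*})>0.
\]
It is not real, since $\chi$ vanishes at real points. By conjugation we may assume that $\Im z_{t_*}>0$. Define the holomorphic function
\[
b(t)=\frac{\sqrt{2\kappa}}{\chi(t_*)}\,\frac{V^{(2)}}{V^2}\,\E\big[g(t,\omega)\Im g(t_*,\omega)\big].
\]
Then $b(0)=0$ and $\Im b(t_*)=\Lambda(z_{t_*})$. By the Cauchy--Schwarz inequality, $|\Im b(t)|\le\sqrt{2\kappa}\,\chi(t)$.

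Let $R\in(\rho(\kappa),\rho(0))$ be so close to $\rho(\kappa)$ that $\sqrt{2\kappa}\,\chi(t)\le1.05\,\Lambda(z_t)$ on $|t|\le R$. For small $\gamma$ and large $n$, an exceptional index must satisfy
\[
|\ip{a_j,\Im\delta^J(t^\circ)}|>0.9\sqrt{2\log n}\,\norm{\Im\delta^J(t^\circ)}
\]
at some grid point. By \eqref{eq:tail} and Markov's inequality, there are at most $n^{1/4}$ such indices. So Lemma \ref{lem:return}(ii) is available.

\paragraph{Extreme samples ---} Fix $x\in\R$, $\eta\in(0,1)$ and $\varepsilon>0$. Let $J$ be the block inside $S$, and condition on the samples outside $J$. Let $\mu$ be the projection of $\Im\delta^J(t_*)$ on $\{\beta,\hat w^J\}^\perp$, rescaled to have norm $\eta\sqrt{2\log n}$. By \eqref{eq:cov} and $q>m^2$, we have $\ip{\mu,\delta^J(t)}\to\eta b(t)$ uniformly. The set
\[
\mathcal C=\Big\{a:\ |\ip{a,\hat w^J}-x|\le\varepsilon,\ \ \max_{t^\circ}|\ip{a,\delta^J(t^\circ)}|\le\varepsilon,\ \ |\ip{a,\mu}|\le(\log n)^{3/4}\Big\}
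\]
has probability bounded below. Indeed, the first condition has a positive limiting probability, and the other two hold with probability tending to one by \eqref{eq:tail}.

By \eqref{eq:shift}, $\P[a\in\mu+\mathcal C]\ge n^{-\eta^2-o(1)}$. The block contains $n^{1-o(1)}$ independent samples. So with probability tending to one, some $j\in S$ satisfies
\begin{equation}\label{eq:extreme}
\sup_{|t|\le R}|k_j(t)-x-\eta b(t)|\le3\varepsilon.
\end{equation}

\paragraph{Upper bound ---} Suppose that $\P[R_S>R]$ does not tend to zero. Then, for each $x,\eta,\varepsilon$, there are arbitrarily large datasets on which both \eqref{eq:extreme} and the conclusion of Lemma \ref{lem:return}(ii) hold. Apply Montel's theorem to the force $U_j$, letting $\varepsilon\to0$ and $\eta\to1$. For every $x\in\R$ we obtain a holomorphic function $U_x$ on $|t|<R$ with
\begin{equation}\label{eq:limit}
U_x\,(1+e^{x+b+U_x})=z_t,\qquad|U_x|\le L,\qquad U_x(0)=\psi(x,V).
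\end{equation}
The root at $t=0$ is simple, so \eqref{eq:limit} determines $U_x$. By Montel's theorem again, $U_x$ depends continuously on $x$, locally uniformly in $t$. Put $\Delta_x=1+e^{x+b+U_x}(1+U_x)$, and note that $\Delta_x(0)>0$.

Write $z_{t_*}=z(\zeta_*)$ with $|\zeta_*|>1$. Then $\Im\zeta_*>0$ and $\Im c(\zeta_*)=\Lambda(z_{t_*})$, so $x_*=c(\zeta_*)-b(t_*)$ is real. For $|t|<\rho(\kappa)$, the point $(x_*+b(t),z_t)$ lies in $\mathcal T$, and hence $U_{x_*}(t)=\psi(x_*+b(t),z_t)$. Lemma \ref{lem:psi}(ii) gives $\Delta_{x_*}(t_*)=0$. By Hurwitz's theorem, $\Delta_x$ has a zero $t_x$ for every $x$ near $x_*$.

Set $\zeta=1+U_x(t_x)$. By \eqref{eq:crit}, $t_x=t(\zeta):=1-z(\zeta)/V$, and
\[
e^{-x}=\Theta(\zeta):=-\zeta\exp\big(\zeta-1+b(t(\zeta))\big).
\]
Differentiating \eqref{eq:limit} at $t_x$ gives $(1-1/\zeta)\,b'(t_x)=V$. Therefore
\[
\frac{\Theta'(\zeta)}{\Theta(\zeta)}=\Big(1+\frac1\zeta\Big)\Big(1-\frac{(1-1/\zeta)\,b'(t_x)}V\Big)=0.
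\]
So $e^{-x}$ is a critical value of $\Theta$ for all $x$ in an interval. But a holomorphic function has only countably many critical values. This contradiction shows that $\P[R_S>R]\to0$.\qed

\subsection{Proof of Theorem \ref{thm:large}}

Lemma \ref{lem:size} gives $\norm{v^\perp}\asymp\sqrt{s/n}$, where $v^\perp=\IF_1^\perp(S)$. Put $\varrho_n=\pi/(\sqrt{2\log n}\norm{v^\perp})$. Take $R_n=C_0\sqrt{n/(s\log n)}$, with $C_0$ so large that $R_n\ge2\varrho_n$. Then $R_n\to0$, so $\Lambda(z_t)\to\pi$ uniformly. Passing to a subsequence, we may assume that $s/n$ converges.

\paragraph{The fields are affine ---} By Lemma \ref{lem:lin} and \eqref{eq:g}, $\delta^J(t)=tv+o(1/\sqrt{\log n})$. The vector $v^J=\Re\delta^J(R_n)/R_n$ depends only on the samples outside $J$, and $\norm{v^J-v}=o(\norm{v^\perp})$. Applying \eqref{eq:tail} to $\delta^J(t^\circ)-t^\circ v^J$ and to $v^J$ gives, uniformly,
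\[
k_j(t)=k_j(0)+t\ip{a_j,v^J}+o(1).
\]
Let $e^J$ be the unit vector along the component of $v^J$ orthogonal to $\hat w^J$, and put $G_j=\ip{a_j,e^J}$. Each $|G_j|$ is the modulus of a standard Gaussian. So $\max_j|G_j|\le\sqrt{2\log n}$, and at most $n^{1/4}$ indices have $|G_j|>0.9\sqrt{2\log n}$.

The component of $v^J$ along $\hat w^J$ contributes $O(|k_j(0)|/\sqrt{\log n})$ to $k_j(t)$. Hence, for all $j$ with $k_j(0)=O(1)$,
\begin{equation}\label{eq:affine}
k_j(\varrho_n\tau)=k_j(0)+\pi\tau\,\frac{G_j}{\sqrt{2\log n}}+o(1),\qquad|\tau|\le2.
\end{equation}
This covers every index satisfying the first condition of \eqref{eq:exc}.

\paragraph{Lower bound ---} For $R<1$ and $\gamma$ small, \eqref{eq:affine} shows that no index is exceptional for the radius $R\varrho_n$. Thus $R_S\ge R\varrho_n$ by Lemma \ref{lem:return}(i).

\paragraph{Upper bound ---} Let $1<R<1.05$ and $1/R<\eta<1$. For small $\gamma$, at most $n^{1/4}$ indices are exceptional for the radius $R\varrho_n$. Write $V=z(\zeta)$ with $\zeta>1$, and let $x_*=1-N(\zeta)$.

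Fix a block $J$ and condition on the other samples. The set
\[
\mathcal C=\Big\{a:\ |\ip{a,\hat w^J}|\le\varepsilon,\ \ \big||\ip{a,e^J}|-\eta\sqrt{2\log n}\big|\le1\Big\}
\]
is symmetric. It therefore has the same probability as under the standard Gaussian law, namely $n^{-\eta^2-o(1)}$. Since $q>m^2$, there is a bounded vector $\mu\perp\beta$ with $\ip{\mu,\hat w^J}=x_*$. By \eqref{eq:tail}, $|\ip{a,\mu}|\le(\log n)^{3/4}$ outside an event of probability $o(1/n)$. So \eqref{eq:shift} gives $\P[a\in\mu+\mathcal C]\ge n^{-\eta^2-o(1)}$, and some $j\in J$ has $a_j\in\mu+\mathcal C$. For this index and one choice of sign, \eqref{eq:affine} gives
\[
\sup_{|\tau|\le R}\big|k_j(\varrho_n\tau)-(x_*\pm\eta\pi\tau)\big|\le2\varepsilon.
\]

Suppose that $\P[R_S>R\varrho_n]$ does not tend to zero. Lemma \ref{lem:return}(ii) and Montel's theorem then give a holomorphic solution of
\[
U\,(1+e^{x_*\pm\eta\pi\tau+U})=V,\qquad U(0)=\psi(x_*,V),
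\]
on $|\tau|<R$. For $|\tau|<1/\eta$ it equals $\psi(x_*\pm\eta\pi\tau,V)$. At $\tau=\pm\ii/\eta$ the field equals $c(\zeta)$, so $U=\zeta-1$ is a multiple root by Lemma \ref{lem:psi}(ii). Differentiating the equation there gives $\eta\pi(\zeta-1)/\zeta=0$, a contradiction.\qed

\subsection{Auxiliary lemmas}

The first lemma is standard. We include a proof, along the lines of the Lipschitz argument in \citet{cui}, because our labels are not smooth functions of the covariates.

\begin{lemma}[Summary statistics]\label{lem:stats}
Each statistic in \eqref{eq:stats} is within $o_\P(1)$ of a bounded deterministic sequence. Any subsequential limits satisfy $V,V^{(2)}>0$ and $q>m^2$.
\end{lemma}

\begin{proof}
For two matrices $A,A'$ of norm at most $C\sqrt n$, strong convexity gives $\norm{\hat w-\hat w'}\le C\norm{A-A'}_{\rm F}/\sqrt n$. It follows that $\norm{H-H'}_{\rm F}\le C\norm{A-A'}_{\rm F}$. So each statistic is $C/\sqrt n$-Lipschitz on this set. It is also invariant under permutations of the rows.

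Write $A=(A\beta)\beta^\top+A_\perp$, where $A_\perp$ is Gaussian and independent of $A\beta$. Sorting the entries of $A\beta$ does not change the law of the statistic. The sorted vector is within $o_\P(\sqrt n)$ of a deterministic one. Gaussian concentration in $A_\perp$, applied to a Lipschitz extension, proves the first claim.

Since $\norm H\le C$, both traces have positive limits. If $q=m^2$, then $\norm{\hat w-m\beta}\to0$. So $u$ is within $o(\sqrt n)$ of the vector $\bar u$ with entries $(1+e^{m\ip{a_j,\beta}})^{-1}$. This vector is independent of $A_\perp$ and has norm of order $\sqrt n$, so $\norm{A_\perp^\top\bar u}\ge cn$. The component $A_\perp^\top u/(n\lambda)$ of $\hat w$ orthogonal to $\beta$ then does not vanish, a contradiction.
\end{proof}

\begin{lemma}[Size of the first-order influence]\label{lem:size}
If $s\to\infty$ and $s\le n/2$, then $cs/n\le\norm{v^\perp}^2\le\norm v^2\le Cs/n$ with probability tending to one.
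\end{lemma}

\begin{proof}
The upper bound follows from $\norm A\le C\sqrt n$. For the lower bound, pair each $j\in S$ with a distinct $j'\notin S$, and swap each pair of samples independently with probability $1/2$. This preserves the law of the data and leaves $\hat w$ and $H$ unchanged. So $v^\perp$ has the law of $v_0+Y\sigma$, where $\sigma$ is a vector of independent signs and $v_0$ depends only on the data. The columns of $Y$ are the projections on $\hat w^\perp$ of
\[
H^{-1}(u_ja_j-u_{j'}a_{j'})/(2n),\qquad j\in S.
\]

We have $\norm Y^2\le C/n$, and the same bound holds before projection. All pairs $(a_j,a_{j'})$ have Gram matrix $d(I_2+o(1))$, and $\norm H\le C$. Hence
\[
\norm Y_{\rm F}^2\ge\frac cn\sum_{j\in S}u_j^2-\frac Cn.
\]
Since $\norm{A\hat w}\le C\sqrt n$, at least half of all the $u_j$ exceed a positive constant. By exchangeability, so do at least a third of those in $S$, with probability tending to one. Thus $\norm Y_{\rm F}^2\ge cs/n$.

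Given the data, $\norm{v_0+Y\sigma}^2$ has mean $\norm{v_0}^2+\norm Y_{\rm F}^2$, and its variance is at most $4\norm Y^2$ times its mean. By Chebyshev's inequality, it exceeds half of its mean with probability $1-O(1/s)$.
\end{proof}

\end{document}
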